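# A converse theorem for the bootstrap in cube root asymptotics

Claude

*Autonomous unpublished manuscript*

*Une réciproque pour le bootstrap d'estimateurs à vitesse racine cubique*

**Abstract**

Consider an M-estimator with a Kim–Pollard limit whose Gaussian process has stationary, nondegenerate increments, and a resampling scheme whose centred criterion reproduces that process. We prove that the scheme is consistent if and only if the bootstrap estimator is tight at the cube root rate and the rescaled mean of the bootstrap criterion hypo-converges to the limiting parabola. This mean need not be smooth, and it need not converge pointwise. We apply the result to bounded criteria on a compact parameter set, under an oscillation bound and the usual local conditions. Resampling $m=O(n)$ observations with kernel smoothing at bandwidth $\lambda\to0$, centred at the maximizer of the smoothed criterion, is consistent in probability exactly when $n(m^{-1}+\lambda^3)\to\infty$. For Chernoff's modal estimator and $m=n$, the condition is $n\lambda^3\to\infty$, and no symmetry is required.

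*Key words and phrases:* Bootstrap; cube root asymptotics; hypo-convergence; mode; smoothed bootstrap.

*MSC 2020:* Primary 62G09, 62G20; secondary 60G15.

**Résumé**

Pour un M-estimateur dont le processus limite de Kim et Pollard a des accroissements stationnaires non dégénérés, on considère les méthodes de rééchantillonnage qui reproduisent ce processus gaussien. Une telle méthode est convergente si et seulement si l'estimateur bootstrap normalisé est tendu et si la moyenne normalisée du critère hypo-converge vers la parabole limite. Sous des hypothèses de régularité, on en déduit le seuil exact de lissage pour l'estimateur du mode de Chernoff, sans hypothèse de symétrie.

## 1. INTRODUCTION

When the limit law of an estimator is hard to use, one turns to resampling, and one would like to know which schemes can be trusted. The question is delicate for the estimators of Kim and Pollard (1990), such as Chernoff's (1964) modal estimator and Manski's (1975) maximum score estimator. Their errors are of order $n^{-1/3}$, and their limit is the point where a Gaussian process with parabolic drift is largest.

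The main theorem of Léger and MacGibbon (2006) gives sufficient conditions for consistency when one resamples from an estimate $\tilde P_n$ of the distribution. It requires the expected criterion under $\tilde P_n$ to have three derivatives and a convergent Hessian, and it includes a covariance condition. To meet these requirements for Chernoff's estimator, they assumed a symmetric distribution and used a symmetrized kernel estimate.

Other work has treated particular schemes. Abrevaya and Huang (2005) showed that the ordinary bootstrap is inconsistent. Lee and Pun (2006) justified the $m$ out of $n$ bootstrap, and Hong and Li (2020) the numerical bootstrap. Sufficient conditions for smoothed bootstraps were obtained by Kosorok (2008) and Sen, Banerjee and Woodroofe (2010) for the Grenander estimator, and by Patra, Seijo and Sen (2018) for the maximum score estimator. Closest to this paper, Cattaneo, Jansson and Nagasawa (2020) observed that the ordinary bootstrap gets the Gaussian noise right and the drift wrong. They restored consistency by substituting an estimated parabola for the drift.

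These results do not say whether the drift *must* be right. The location of a maximum carries far less information than the whole process, so a wrong drift might conceivably produce the right law. Fang and Santos (2019) proved a converse theorem for the bootstrap delta method, but we know of none for cube root estimators.

Theorem 1 supplies one. Suppose that the limiting noise has stationary, nondegenerate increments and that the scheme reproduces it. Then consistency is equivalent to tightness together with convergence of the suprema of the drift over balls to those of the parabola. The theorem holds in every fixed dimension and assumes no regularity of the drift. Sufficiency is a version of the argmax theorem; necessity is the main contribution. For bounded criteria satisfying Condition 2 below, Theorem 2 then determines exactly which bandwidths $\lambda\to0$ and resample sizes $m=O(n)$ work.

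The proof recovers a drift from the law of a maximizer. For finitely many alternatives this is the inversion of Hotz and Miller (1993). We borrow the convex duality and optimal transport view of that inversion (Chiong, Galichon and Shum, 2016; Sørensen and Fosgerau, 2020). Differentiating a maximum in order to locate it is also the method of Pimentel (2014). Our use of stationarity with the Cameron–Martin theorem is adapted from Cattaneo, Cox, Jansson and Nagasawa (2025).

Section 2 states the general theorem. Section 3 treats smoothing and the resample size, and Section 4 treats Chernoff's estimator. Section 5 concludes, and the Appendix proves Theorem 1.

## 2. A CRITERION FOR CUBE ROOT ESTIMATORS

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with empirical distribution $\hat P_n$. Let $\theta_0$ maximize $M(\theta)=Pg(\cdot,\theta)$ over $\Theta\subset\mathbb R^d$, and let $\hat\theta_n$ maximize $\hat P_ng(\cdot,\theta)$ up to $o_P(n^{-2/3})$. Write $K_n(x,P)$ for the distribution function of $n^{1/3}(\hat\theta_n-\theta_0)$.

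Throughout, $B_R=\{t:|t|\le R\}$, and $\mathbb P^*,\mathbb E^*$ integrate out the resampling randomness with the data held fixed. Suprema and near-maximizers are assumed measurable. Weak convergence of processes refers to uniform convergence on compact sets, as in van der Vaart and Wellner (1996).

Let $q(t)=-t'Vt/2$, with $V$ positive definite. Let $W$ be a centred Gaussian process with continuous paths and $W(0)=0$, such that
$$
\mathbb E\{W(s)-W(t)\}^2=v(s-t),\qquad v(at)=|a|v(t),\qquad v(t)>0\ \text{ for }t\ne0. \tag{1}
$$
Let $\tau=\arg\max(W+q)$, with law $\mu$ and distribution function $K_\infty$. The positive definite function $e^{-v/2}$ is the characteristic function of a symmetric 1-stable law. Hence there is a finite measure $\sigma$ on the unit sphere such that
$$
v(t)=\int|u't|\,\sigma(du) \tag{2}
$$
(Samorodnitsky and Taqqu, 1994, Theorem 2.4.3).

A *scheme* consists of a bootstrap criterion $M_n^*$, a centre $\tilde\theta_n\in\Theta$ that is fixed given the data, and a nominal sample size $m$. The mean $\tilde M_n=\mathbb E^*M_n^*$ is assumed finite and bounded above on bounded sets. Put $\delta=m^{-1/3}$, and let $\theta_n^*$ maximize $M_n^*$ over $\Theta$ up to $\epsilon_n\delta^2$. Define
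$$
T_n=(\theta_n^*-\tilde\theta_n)/\delta,\qquad \Delta_n=\sup_x|\mathbb P^*(T_n\le x)-K_n(x,P)|.
$$
The scheme is *consistent* if $\Delta_n\to0$ in probability. Resampling from $\tilde P_n$ is the case $\tilde M_n(\theta)=\tilde P_ng(\cdot,\theta)$.

The *noise* and the *drift* of the scheme are
$$
W_n^*(t)=\delta^{-2}\{(M_n^*-\tilde M_n)(\tilde\theta_n+\delta t)-(M_n^*-\tilde M_n)(\tilde\theta_n)\},
$$
$$
D_n(t)=\delta^{-2}\Big\{\tilde M_n(\tilde\theta_n+\delta t)-\sup_{|s|\le1}\tilde M_n(\tilde\theta_n+\delta s)\Big\}.
$$
Only points of $\Theta$ enter the supremum. When $\tilde\theta_n+\delta t\notin\Theta$, we set $W_n^*(t)=0$ and $D_n(t)=-\infty$. Thus $\sup_{B_1}D_n=0$, and $T_n$ maximizes $W_n^*+D_n$ up to $\epsilon_n$.

**Condition 1.**

*(i) $n^{1/3}(\hat\theta_n-\theta_0)$ converges in distribution to $\tau$.*

*(ii) For every $R$, the bounded Lipschitz distance in $\ell^\infty(B_R)$ between the conditional law of $W_n^*$ and the law of $W$ tends to $0$ in probability.*

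*(iii) $\epsilon_n\to0$ in probability.*

Nothing is assumed here about the drift. To measure its error, list as $B^{(1)},B^{(2)},\dots$ the closed balls with rational centre and positive rational radius, and set
$$
\rho(f)=\sum_j2^{-j}\min\Big\{1,\Big|\sup_{B^{(j)}}f-\sup_{B^{(j)}}q\Big|\Big\}.
$$
Convergence of $\rho(f_k)$ to $0$ is hypo-convergence of $f_k$ to $q$. It is implied by locally uniform convergence, and the two agree for asymptotically equicontinuous sequences.

**THEOREM 1.** *Assume Condition 1.*

*(a) The scheme is consistent if and only if both of the following hold:*

- *(D) $\rho(D_n)\to0$ in probability;*
- *(T) $T_n=O_P(1)$.*

*(b) For each $\epsilon>0$ there is an $\eta>0$, depending only on $\epsilon$, $V$ and $v$, such that*
$$
\mathbb P\{\Delta_n<\eta,\ \rho(D_n)>\epsilon\}\to0 .
$$

Part (b) applies sample by sample: a scheme cannot be accurate on the samples for which its drift is wrong. Applying (a) with the data frozen also gives an almost sure version. If (ii) and (iii) hold conditionally for almost every data sequence, then, almost surely, $\Delta_n\to0$ exactly when $\rho(D_n)\to0$ and the conditional laws of $T_n$ are tight.

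For a limit satisfying (1), the hypotheses of Léger and MacGibbon (2006) yield Condition 1, (T), and locally uniform convergence of the drift (see their Appendix). Their theorem is then a special case of the sufficiency half.

Property (D) is local, so it cannot imply (T). The following lemma gives a condition on the drift that does.

**LEMMA 1.** *Assume Condition 1(iii) and that, with probability tending to one,*
$$
\mathbb E^*\sup_{B_r}|W_n^*|^2\le Cr\quad\text{for all }r\ge1. \tag{3}
$$
*Suppose that $D_n(t)\le L_n-\psi(|t|)$ for all $t$, where $L_n=O_P(1)$ and $\psi$ is positive and nondecreasing with $\int_1^\infty\psi^{-2}<\infty$. Then (T) holds.*

*Proof.* We have $(W_n^*+D_n)(T_n)\ge-\sup_{B_1}|W_n^*|-\epsilon_n$. Hence, for a large constant $L$, the inequality $W_n^*(T_n)\ge\psi(|T_n|)-L$ holds with probability close to one. On the event in (3), and for large $j$, the conditional probability that it holds with $2^j\le|T_n|<2^{j+1}$ is at most $C2^{j+1}\{\psi(2^j)-L\}^{-2}$. These bounds are summable. ∎

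## 3. SMOOTHING AND THE RESAMPLE SIZE

Draw $X_1^*,\dots,X_m^*$ from $\hat P_n$. Independently, draw i.i.d. copies $U_1,\dots,U_m$ of a random vector $U$ in $\mathbb R^d$. For $\lambda\ge0$, let
$$
M_n^*(\theta)=\frac1m\sum_{i=1}^mg(X_i^*,\theta-\lambda U_i). \tag{4}
$$
When $g$ is a function of $x-\theta$, this is resampling from a kernel estimate of $P$. When $\lambda=0$, it is the $m$ out of $n$ bootstrap. In general, (4) needs neither a model for the data nor an estimate of $V$.

Write $\operatorname{osc}(\xi;\theta,r)=\sup_{|\theta'-\theta|\le r}|\xi(\theta')-\xi(\theta)|$.

**Condition 2.**

*(i) The function $g(x,\theta)$ is defined for all $\theta\in\mathbb R^d$, and $|g|\le1$. The set $\Theta$ is compact, and $\theta_0$ is an interior point and the only maximizer of $M$ on $\Theta$. The function $M$ is $C^2$ near $\theta_0$, with negative definite Hessian $-V$ at $\theta_0$.*

*(ii) There is an $A\geq 1$ with $\mathbb E\operatorname{osc}(g(X_1,\cdot);\theta,r)\le Ar$ for all $\theta$ and all $r>0$.*

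*(iii) For $t\ne0$, $r^{-1}P\{g(\cdot,\theta+rt)-g(\cdot,\theta)\}^2\to v(t)>0$ as $\theta\to\theta_0$ and $r\downarrow0$.*

*(iv) The vector $U$ has a density $\kappa$. Either $U$ is bounded, or $M$ has bounded continuous second derivatives on $\mathbb R^d$.*

For example, the maximum score criterion $(2y-1)I\{w+x'\theta\ge0\}$ satisfies (ii) when $w$ has a bounded conditional density given $x$ and $\mathbb E|x|<\infty$.

**THEOREM 2.** *Assume Condition 2. Let $m$ and $\lambda$ be nonrandom, with $m\to\infty$, $m=O(n)$ and $\lambda\to0$. Let $\theta_n^*$ maximize (4) over $\Theta$ up to $o_P(m^{-2/3})$.*

*(a) If $n(m^{-1}+\lambda^3)\to\infty$ and $\tilde\theta_n$ maximizes $\tilde M_n$ over $\Theta$ up to $o_P(m^{-2/3})$, the scheme is consistent.*

*(b) If $n(m^{-1}+\lambda^3)$ is bounded along a subsequence, then along it, for every choice of centres,*
$$
\lim_{\eta\downarrow0}\limsup_n\mathbb P(\Delta_n<\eta)=0 .
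$$

The proof uses a standard chaining bound.

**LEMMA 2.** *Let $\xi,\xi_1,\dots,\xi_N$ be i.i.d. random functions on $\mathbb R^d$ with $|\xi|\le1$, and let $S=N^{-1}\sum_i(\xi_i-\mathbb E\xi)$. Let $r\ge N^{-1/2}$. Suppose that $\mathbb E\operatorname{osc}(\xi;\theta,\epsilon)\le A\epsilon$ whenever $|\theta-\theta_1|\le r$ and $\epsilon\ge N^{-3/4}$. Then, for $p\ge1$,*
$$
\|\operatorname{osc}(S;\theta_1,r)\|_p\le C(A,d,p)\,(r/N)^{1/2}.
$$

*Proof.* Let $r_j=2^{-j}r$, and let $J$ be the last index with $r_J\ge N^{-3/4}$. For $j\le J$, take an $r_j$-net of the ball with at most $(3\cdot2^j)^d$ points, starting from $\{\theta_1\}$. Link each point of net $j+1$ to a nearest point of net $j$.

The increment of $\xi$ along such a link is bounded by $2$ and has second moment at most $2Ar_j$. By Bernstein's inequality and a union bound, the largest increment of $S$ at this level has $L^p$ norm at most
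$$
C\big[\{(j+1)r_j/N\}^{1/2}+(j+1)/N\big]\le C'(j+1)(r_j/N)^{1/2}.
$$
The sum over $j$ is $O\{(r/N)^{1/2}\}$.

For $\theta'$ in the last net, put $\omega_i=\operatorname{osc}(\xi_i;\theta',r_J)$. Then
$$
\operatorname{osc}(S;\theta',r_J)\le N^{-1}\sum_i(\omega_i-\mathbb E\omega_i)+2Ar_J .
$$
The maximum over $\theta'$ of the first term obeys the preceding bound with $j=J$. The second term is at most $4AN^{-3/4}\le4A(r/N)^{1/2}$. ∎

*Proof of Theorem 2.* By (iii), $v$ is even and homogeneous, and $v(s-t)$ is a limit of squared $L^2$ distances. By (ii), $v(t)\le2A|t|$. So a process $W$ satisfying (1) exists.

*Step 1: the deterministic part.* Put
$$
\bar g(x,\theta)=\mathbb Eg(x,\theta-\lambda U),\qquad M_\lambda=P\bar g,
$$
so that $\tilde M_n=\hat P_n\bar g$. Since $M$ is bounded and Lipschitz, $M_\lambda\to M$ uniformly. By (iv), the Hessians converge uniformly on a neighbourhood of $\theta_0$.

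For large $n$, therefore, $M_\lambda$ has a unique maximizer $\theta_n$ on $\Theta$, and $\theta_n\to\theta_0$. Taylor's formula shows that
$$
q_n(t)=\delta^{-2}\{M_\lambda(\theta_n+\delta t)-M_\lambda(\theta_n)\}
$$
converges to $q$ locally uniformly. Taylor's formula near $\theta_0$ and compactness away from it give $q_n(t)\le-c|t|^2$ whenever $\theta_n+\delta t\in\Theta$.

We first use the nonrandom centre $\theta_n$. The drift is then $G_n+q_n-\sup_{B_1}(G_n+q_n)$, where
$$
G_n(t)=\delta^{-2}(\hat P_n-P)\{\bar g(\cdot,\theta_n+\delta t)-\bar g(\cdot,\theta_n)\}.
$$

*Step 2: moment bounds.* Let
$$
\Omega(x,\theta,\epsilon)=\mathbb E\operatorname{osc}(g(x,\cdot);\theta-\lambda U,\epsilon).
$$
Then $0\le\Omega\le2$ and $P\Omega\le A\epsilon$. For $\epsilon\ge m^{-3/4}$, Bernstein's inequality and $m=O(n)$ give $\mathbb P(\hat P_n\Omega>2A\epsilon)\le\exp(-cn^{1/4})$.

Let $\Theta^+$ be the set of points within $\operatorname{diam}\Theta$ of $\Theta$. Take a union bound over an $m^{-3/4}$-net of $\Theta^+$ and over dyadic $\epsilon\le4$. Note that $\Omega(x,\theta,\epsilon)\le2\Omega(x,\theta',\epsilon')$ when $|\theta-\theta'|+\epsilon\le\epsilon'$. We obtain events $E_n$, with probability tending to one, on which
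$$
\hat P_n\Omega(\cdot,\theta,\epsilon)\le16A\epsilon\quad\text{for all }\theta\in\Theta^+,\ \epsilon\ge m^{-3/4}.
$$

Apply Lemma 2 to the functions $\bar g(X_i,\cdot)$, and then conditionally to the summands of (4). Here we extend $W_n^*$ beyond $\Theta$ by its defining formula. We get
$$
\|\operatorname{osc}(G_n;s,r)\|_p\le C_p(mr/n)^{1/2},\qquad
\{\mathbb E^*\operatorname{osc}(W_n^*;s,r)^p\}^{1/p}\le C_pr^{1/2}\ \text{ on }E_n. \tag{5}
$$
For any fixed $r_0>0$ and large $n$, these bounds hold for all $r\ge r_0$ and all $s$ with $\delta(|s|+r)\le\operatorname{diam}\Theta$.

Cover a fixed ball by $O(r^{-d})$ balls of radius $r$, and take $p>2d$ in (5). It follows that $G_n$ is asymptotically equicontinuous in probability, and that $W_n^*$ is so conditionally on $E_n$. The second bound also gives (3).

Summing the first bound over dyadic radii gives $|G_n(t)|\le O_P(1)(1+|t|)$, uniformly over $\theta_n+\delta t\in\Theta$. On that set, therefore,
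$$
G_n(t)+q_n(t)\le O_P(1)-c|t|^2/2. \tag{6}
$$
Lemma 1 now yields (T) for the centre $\theta_n$.

*Step 3: Condition 1.* Let $\zeta$ be the increment of one summand of (4) between $\theta_n+\delta t$ and $\theta_n+\delta s$. The conditional variance of $W_n^*(s)-W_n^*(t)$ is $\delta^{-1}\{\mathbb E^*\zeta^2-(\mathbb E^*\zeta)^2\}$.

The quantity $\delta^{-1}\mathbb E^*\zeta^2$ is an average of $n$ i.i.d. variables in $[0,4/\delta]$. Their mean tends to $v(s-t)$ by (ii), (iii) and dominated convergence. The variance of the average is thus $O\{(n\delta)^{-1}\}=o(1)$. Also $\mathbb E^*\zeta=O_P(\delta)$ by (ii). So the conditional covariances converge in probability to those of $W$.

The summands of $W_n^*$ are $O(\delta)$. Lindeberg's theorem and equicontinuity, applied along almost surely convergent subsequences, give Condition 1(ii).

The same arguments apply to $n$ observations from $P$ itself, with $\lambda=0$ and $G_n=0$. The sufficiency proof in the Appendix shows that $T_n$ converges to $\tau$ without using Condition 1(i). It therefore establishes Condition 1(i) as well.

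*Step 4: part (a).* We claim that $G_n\to0$ locally uniformly in probability. By passing to subsequences, we may assume that either $m/n\to0$ or $\delta/\lambda\to0$. In the first case the claim follows from (5).

In the second case, fix $t$. For integrable $k$, define
$$
\phi_k(x)=\delta^{-1/2}\int\{g(x,\theta_n+\delta t-\lambda u)-g(x,\theta_n-\lambda u)\}k(u)\,du .
$$
Then $\operatorname{Var}G_n(t)\le(m/n)P\phi_\kappa^2$. By (ii) and Minkowski's inequality,
$$
(P\phi_k^2)^{1/2}\le(2A|t|)^{1/2}\|k\|_1. \tag{7}
$$
If $k$ is $C^1$ with compact support, a change of variable gives
$$
\phi_k(x)=\delta^{-1/2}\int\{g(x,\theta_n-\lambda u)-g(x,\theta_n)\}\{k(u+\delta t/\lambda)-k(u)\}\,du .
$$
Hence $|\phi_k(x)|\le C\delta^{1/2}\lambda^{-1}\operatorname{osc}(g(x,\cdot);\theta_n,C\lambda)$, and so $P\phi_k^2=O(\delta/\lambda)\to0$. Such functions $k$ are dense in $L^1$, so (7) gives $P\phi_\kappa^2\to0$. Equicontinuity completes the proof of the claim.

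Thus (D) holds, and Theorem 1 gives consistency with the centre $\theta_n$. The point $(\tilde\theta_n-\theta_n)/\delta$ nearly maximizes $G_n+q_n$ and is $O_P(1)$ by (6). It therefore tends to $0$ in probability. Since $K_\infty$ is continuous (Lemma 3), we may replace $\theta_n$ by $\tilde\theta_n$.

*Step 5: part (b).* Suppose the assertion is false. Then, along a further subsequence, there are $b>0$ and $\eta_n\to0$ with $\mathbb P(\Delta_n<\eta_n)\ge b$. We may also assume that $m/n\to a\in(0,\infty)$ and $\lambda/\delta\to\ell\in[0,\infty)$.

Fix a unit vector $e$, and let $S_n=G_n(e)+G_n(-e)$. We first show that $S_n$ has a nondegenerate normal limit. By (2),
$$
v(t)=\int(1-\cos z't)\,\Lambda(dz),
$$
where $\Lambda$ is the image of $(2/\pi)r^{-2}dr\,\sigma(du)$, $r>0$, under $(r,u)\mapsto ru$. The second differences of $W$ with step $e$ at the points $-\ell u$ and $-\ell u'$ therefore have covariance
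$$
2\int(1-\cos z'e)^2\cos\{\ell z'(u-u')\}\,\Lambda(dz).
$$
Consider the second differences of $g(X_1,\cdot)$ with step $\delta e$ at $\theta_n-\lambda u$ and $\theta_n-\lambda u'$. By (ii), (iii) and polarization, their covariance divided by $\delta$ is bounded uniformly in $u,u'$ and has the displayed limit. Integrating against $\kappa(u)\kappa(u')$ gives
$$
\operatorname{Var}S_n\to2a\int(1-\cos z'e)^2|\hat\kappa(\ell z)|^2\,\Lambda(dz).
$$
The characteristic function $\hat\kappa$ does not vanish near $0$. Since $v(e)>0$, the measure $\Lambda$ charges $\{z'e\ne0\}$ in every neighbourhood of $0$. So the limit is positive. The summands of $S_n$ are $O(m^{2/3}/n)=o(1)$, and asymptotic normality follows.

Next put $c_n=(\tilde\theta_n-\theta_n)/\delta$. On $\{\Delta_n<\eta_n\}$, for large $n$, the conditional law of $(\theta_n^*-\theta_n)/\delta-c_n$ gives mass more than $1/2$ to a fixed ball. By Step 2, with probability at least $1-b/2$, the conditional law of $(\theta_n^*-\theta_n)/\delta$ gives mass more than $1/2$ to another fixed ball. When both occur, $|c_n|\le L$ for a constant $L$.

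Replace $\tilde\theta_n$ by $\theta_n$ whenever $|c_n|>L$. We then have $|c_n|\le L$ always, and $\mathbb P(\Delta_n<\eta_n)\ge b/2$. The noise at the new centre is $W_n^*(c_n+\cdot)-W_n^*(c_n)$. It satisfies Condition 1(ii), because $c_n$ is bounded and fixed given the data, and $W$ has stationary increments.

The drift at the new centre is $(G_n+q_n)(c_n+\cdot)$ minus a constant, so it is asymptotically equicontinuous. By Theorem 1(b), for every $\epsilon>0$, it is within $\epsilon$ of $q$ on $B_{L+1}$ with limiting lower probability at least $b/2$.

Now take second differences with step $e$ at the point $-c_n$. For the drift we get $S_n+2q(e)+o(1)$, and for $q$ we get $2q(e)$. Hence $\liminf\mathbb P(|S_n|\le5\epsilon)\ge b/2$ for every $\epsilon>0$. This contradicts the nondegenerate normal limit. ∎

## 4. CHERNOFF'S MODAL ESTIMATOR

Let $g(x,\theta)=I\{|x-\theta|\le\alpha\}$ for a fixed $\alpha>0$, and let $\Theta$ be a compact interval. We identify distributions on the line with their distribution functions.

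**Condition 3.** *The distribution $P$ has a bounded density $p$ that is $C^1$ near $\theta_0\pm\alpha$. The point $\theta_0$ is interior to $\Theta$ and is the only maximizer of $M$ there. Moreover,*
$$
p_0=p(\theta_0+\alpha)>0,\qquad V=p'(\theta_0-\alpha)-p'(\theta_0+\alpha)>0 .
$$

Since $M'(\theta_0)=0$, we also have $p(\theta_0-\alpha)=p_0$. Parts (i)–(iii) of Condition 2 follow, with $v(t)=2p_0|t|$. Theorem 2 gives the following.

**COROLLARY 1.** *Assume Condition 3. Let $\tilde P_n$ be the kernel estimate with a probability density $\kappa$ as kernel and nonrandom bandwidth $\lambda\to0$. Suppose that $\kappa$ has compact support or that $p$ has a bounded continuous derivative. Resample $n$ observations from $\tilde P_n$, and centre at a maximizer of $\tilde P_ng(\cdot,\theta)$ over $\Theta$. This bootstrap is consistent if and only if $n\lambda^3\to\infty$.*

Theorem 2 of Léger and MacGibbon (2006) gives almost sure convergence for a symmetrized estimate. It requires symmetry of $P$, a smooth kernel, and $n\lambda^3/\log(1/\lambda)\to\infty$. Corollary 1 concerns convergence in probability for the ordinary kernel estimate and needs none of these. Smoothing helped little in their simulations, but all the bandwidths used there had $n\lambda^3<2$.

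For this estimator, Condition 1 holds far beyond kernel estimates.

**THEOREM 3.** *Assume Condition 3. Let $\tilde P_n$ be any random distribution with*
$$
\sup_x|\tilde P_n(x)-P(x)|=o_P(n^{-1/3}),
$$
*and let $\tilde\theta_n\to\theta_0$ in probability. Resample $n$ observations from $\tilde P_n$, and maximize the criterion up to $o_P(n^{-2/3})$. Then Condition 1 and (3) hold. Consequently the bootstrap is consistent if and only if (D) and (T) hold.*

*Proof.* Condition 1(i) was proved in Step 3 above. Generate the bootstrap sample as $\tilde P_n^{-1}(Y_i)$, with the $Y_i$ i.i.d. uniform on $(0,1)$. Let $S$ be the empirical distribution function of the $Y_i$ minus its mean. Put
$$
y_n^+(t)=\tilde P_n(\tilde\theta_n+\alpha+\delta t),\qquad y_n^-(t)=\tilde P_n\{(\tilde\theta_n-\alpha+\delta t)-\},
$$
$$
A_n^\pm(s)=\delta^{-2}\{S(y_n^\pm(0)+\delta s)-S(y_n^\pm(0))\},\qquad s_n^\pm(t)=\{y_n^\pm(t)-y_n^\pm(0)\}/\delta .
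$$
Then, uniformly over $\tilde\theta_n+\delta t\in\Theta$,
$$
W_n^*(t)=A_n^+(s_n^+(t))-A_n^-(s_n^-(t))+O(\delta).
$$
The error accounts for a single $Y_i$ falling at an endpoint.

The points $y_n^\pm(0)$ converge in probability to two distinct points of $(0,1)$. By Lindeberg's theorem and Lemma 2, $A_n^+$ and $A_n^-$ converge jointly, given the data, to independent two-sided Brownian motions. The hypothesis on $\tilde P_n$ gives $s_n^\pm(t)\to p_0t$ locally uniformly in probability. This proves Condition 1(ii).

With probability tending to one, $|s_n^\pm(t)|\le\|p\|_\infty|t|+1$ for all $t$. Lemma 2 then gives (3). ∎

In particular, the resampling parameter need not be within $o_P(n^{-1/3})$ of $\theta_0$ for the noise to be correct. The random covariance discussed by Léger and MacGibbon arises from measuring increments from $\theta_0$ rather than from $\tilde\theta_n$. The difference does not depend on $t$, so it cannot move the maximizer.

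*Example 1: consistency without pointwise convergence of the drift.* Let $a_n=2\alpha/\lceil n^{1/2}\rceil$. Let $\tilde P_n$ be the law of $X_1$ rounded to the nearest point of $\theta_0+\alpha+a_n\mathbb Z$, and centre at $\theta_0$. Theorem 3 applies.

For $\theta$ on the grid $\theta_0+a_n\mathbb Z$, both ends of the window are atoms, and
$$
\tilde M_n(\theta)=M(\theta)+a_np_0+O\{a_n(|\theta-\theta_0|+a_n)\}.
$$
Off the grid, $\tilde M_n(\theta)$ is the value of $M$ at the midpoint of the grid cell containing $\theta$.

On bounded sets, therefore, $D_n=q+o(1)$ on a grid of mesh $O(n^{-1/6})$, while $D_n\le-cn^{1/6}$ off that grid. Also $D_n(t)\le C-ct^2$ everywhere. So (D) and (T) hold and the scheme is consistent, although $D_n(t)\to-\infty$ for all but countably many $t$. Thus (D) cannot be replaced by pointwise or uniform convergence.

*Example 2: symmetry alone is not enough.* Suppose also that $P$ is symmetric about $\theta_0$ and that the sample median $\tilde\theta_n$ is $\sqrt n$-consistent. Let $\tilde P_n$ be the empirical distribution of the $2n$ points $X_i$ and $2\tilde\theta_n-X_i$, and centre at $\tilde\theta_n$. Theorem 3 applies, and
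$$
\tilde M_n(\tilde\theta_n+\delta t)=\tfrac12\hat P_n\{g(\cdot,\tilde\theta_n+\delta t)+g(\cdot,\tilde\theta_n-\delta t)\}.
$$
Since $(\tilde\theta_n-\theta_0)/\delta\to0$ in probability, the drift converges weakly to $q(t)+\{W(t)+W(-t)\}/2$ minus its maximum over $B_1$. Hence $\rho(D_n)$ has an almost surely positive limit in distribution. By Theorem 1(b), $\Delta_n$ stays bounded away from $0$ in probability. The scheme is inconsistent, even though its basic intervals had nearly nominal coverage in Table 1 of Léger and MacGibbon (2006).

## 5. CONCLUSION

Under Condition 1, a bootstrap for a cube root estimator works exactly when it is tight and its drift hypo-converges to the correct parabola. Under Condition 2, this yields the threshold $n(m^{-1}+\lambda^3)\to\infty$, below which no choice of centre restores consistency.

The characterization concerns schemes that reproduce the noise. Some such restriction is needed, since multiplying a criterion by a positive constant changes its drift but not its maximizer. We have not obtained rates for $\Delta_n$, and we have not studied the choice of $\lambda$ in finite samples.

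## APPENDIX

We prove Theorem 1. Let $\mathbb B$ be the separable Banach space of continuous functions $w$ with $w(t)/(1+|t|)\to0$ at infinity, normed by $\|w\|=\sup_t|w(t)|/(1+|t|)$.

We use three facts about a centred Gaussian measure $\gamma$ on $\mathbb B$ with Cameron–Martin space $\mathcal H$ (Bogachev, 1998, Chapters 2 and 3).

- Translation by any $h\in\mathcal H$ gives an equivalent measure.
- Every ball centred at a point of $\mathcal H$ has positive measure.
- If a measurable $\Gamma$ satisfies $\Gamma(w+h)=\Gamma(w)$ almost everywhere for each $h\in\mathcal H$, then $\Gamma$ is almost everywhere constant.

**LEMMA 3.** *Assume (1).*

*(a) Almost surely, $W\in\mathbb B$ and $\tau$ exists and is unique. Both $\|W\|$ and $|\tau|$ have finite second moments.*

*(b) For each $x$ and $\epsilon>0$, with positive probability,*
$$
|\tau-x|<\epsilon\quad\text{and}\quad\max(W+q)<W(x)+q(x)+\epsilon .
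$$

*(c) The law $\mu$ is absolutely continuous.*

*Proof.* (a) By scaling, $\mathbb E\sup_{B_r}W^2=r\,\mathbb E\sup_{B_1}W^2<\infty$. Hence $\sum_j4^{-j}\sup_{B_{2^j}}W^2$ is integrable, which proves the assertions about $W$. A maximizer therefore exists, and $W(\tau)+q(\tau)\ge0$ gives $|\tau|\le C(1+\|W\|)$. A continuous Gaussian process with nondegenerate increments has at most one maximizer on a $\sigma$-compact set, almost surely (Kim and Pollard, 1990, Lemma 2.6).

(b) Let $\gamma$ be the law of $W$, and put
$$
\chi_t(u,r)=I\{0<r\le u't\}-I\{u't<r\le0\}.
$$
By (2), the covariance of $W(s)$ and $W(t)$ is the inner product of $\chi_s$ and $\chi_t$ in $L^2(\sigma\otimes dr)$. So $t\mapsto\langle\chi_t,\phi\rangle$ belongs to $\mathcal H$ for each $\phi$ in that space.

The matrix $\Sigma=\int uu'\sigma(du)$ is invertible, because $v(t)>0$ for $t\neq0$. Taking $\phi(u,r)=u'\Sigma^{-1}Vx\,I\{|r|\le R\}$ gives $h_{x,R}\in\mathcal H$ with
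$$
h_{x,R}(t)=x'Vt\ \text{ on }B_R,\qquad|h_{x,R}(t)|\le C|x||t|\ \text{ on }\mathbb R^d, \tag{8}
$$
where $C$ does not depend on $R$.

For large $R$, the function $q+h_{x,R}$ has the unique maximizer $x$. As $w\to h_{x,R}$ in $\mathbb B$, the maximizers of $w+q$ stay bounded and converge to $x$, and $\max(w+q)-(w+q)(x)\to0$. Every ball around $h_{x,R}$ has positive measure, so (b) follows.

(c) Let $\tau_R$ maximize $W+q$ on $B_R$, and let $N\subset B_{R-2}$ be a Lebesgue null set. By Fubini's theorem, there is an $x\in B_1$ with $\mathbb P(\tau_{R-1}+x\in N)=0$.

Consider $Z(t)=(W+q)(t-x)-(W+q)(-x)$ on $B_R$. If its maximizer $y$ lies in $N$, then $y-x\in B_{R-1}\subset B_R-x$, so $y-x=\tau_{R-1}$. This event thus has probability zero.

By stationarity of the increments and (8), $Z$ has the law of $W+q+h_{x,R}$ on $B_R$. That law is equivalent to the law of $W+q$ on $B_R$. Hence $\mathbb P(\tau\in N)\le\mathbb P(\tau_R\in N)=0$. ∎

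**LEMMA 4.** *Let $f:\mathbb R^d\to[-\infty,\infty)$ be upper semicontinuous and not identically $-\infty$. Suppose that $T$, defined on the same space as $W$, has law $\mu$ and almost surely maximizes $W+f$. Then $f-q$ is constant.*

*Proof.* We first check that $f\in L^1(\mu)$. Any one realization of $(W,T)$ with $W\in\mathbb B$ and $T$ a maximizer gives $f(t)\le C(1+|t|)$ for all $t$. If $f(t_0)>-\infty$, then
$$
f(T)\ge f(t_0)-\|W\|(2+|t_0|+|T|),
$$
and the right side is integrable by Lemma 3(a).

Since $\tau$ maximizes $W+q$ and $T$ maximizes $W+f$,
$$
0\le(W+q)(\tau)-(W+q)(T)\le(f-q)(T)-(f-q)(\tau).
$$
The last expression has mean zero, because $T$ and $\tau$ have the same law. Uniqueness of $\tau$ gives $T=\tau$ almost surely. So there is a Borel set $E\subset\mathbb B$ of full measure on which $\tau(w)$ maximizes both $w+q$ and $w+f$.

Let $\Phi_f(w)=\sup(w+f)$, define $\Phi_q$ likewise, and fix $h\in\mathcal H$. By equivalence of translates and Fubini's theorem, almost every $w$ satisfies $w+sh\in E$ for almost every real $s$.

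For such $w$, the convex functions $s\mapsto\Phi_f(w+sh)$ and $s\mapsto\Phi_q(w+sh)$ are finite almost everywhere, hence everywhere. At almost every $s$ they have the common subgradient $h(\tau(w+sh))$. Their difference is therefore constant in $s$.

Thus $\Phi_f-\Phi_q$ is almost everywhere invariant under each $h\in\mathcal H$, and so it equals a constant $c$ almost everywhere. In particular, $f(\tau)=q(\tau)+c$ almost surely. By Lemma 3(b), $\mu$ has full support, so $f=q+c$ on a dense set. Upper semicontinuity gives $f\ge q+c$ everywhere.

Conversely, for any $x$,
$$
f(x)\le\Phi_f(W)-W(x)=\Phi_q(W)-W(x)+c\quad\text{almost surely}.
$$
By Lemma 3(b), the right side is below $q(x)+c+\epsilon$ with positive probability. Hence $f\le q+c$. ∎

Recall that $f_k$ *hypo-converges* to $f$ if, at every $t$, we have $\limsup f_k(t_k)\le f(t)$ for all sequences $t_k\to t$, and $f_k(t_k)\to f(t)$ for at least one such sequence. Every sequence of functions with values in $[-\infty,\infty]$ has a hypo-convergent subsequence, and the limit is upper semicontinuous (Rockafellar and Wets, 1998, Chapter 7). Since $q$ is continuous, testing on small balls shows that hypo-convergence to $q$ is equivalent to $\rho(f_k)\to0$.

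**LEMMA 5.** *Let $f_k$ be nonrandom, with $\sup_{B_1}f_k=0$. Let $W_k$ converge weakly to $W$. Let $T_k$ maximize $W_k+f_k$ up to $\epsilon_k$, where $\epsilon_k\to0$ in probability.*

*(a) If $\rho(f_k)\to0$, then $\limsup\mathbb P(T_k\in F)\le\mu(F)$ for every compact $F$.*

*(b) If $T_k$ converges in distribution to $\mu$, then $\rho(f_k)\to0$.*

*Proof.* From any subsequence, extract a further one along which $f_k$ hypo-converges to some $f$ and $(W_k,T_k,\epsilon_k)$ converges weakly to some $(W,T,0)$. Here $T$ takes values in the one-point compactification of $\mathbb R^d$. Pass to an almost surely convergent representation (van der Vaart and Wellner, 1996, Theorems 1.3.9 and 1.10.4).

Given $t$, choose $t_k\to t$ with $f_k(t_k)\to f(t)$. Take upper limits in
$$
W_k(T_k)+f_k(T_k)\ge W_k(t_k)+f_k(t_k)-\epsilon_k .
$$
This shows that $T$ maximizes $W+f$ almost surely on $\{T\ne\infty\}$.

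In case (a), $f=q$, so $T\in\{\tau,\infty\}$. The portmanteau theorem gives the claim.

In case (b), $T$ has law $\mu$. The normalization of $f_k$ implies that $f\le0$ on the open unit ball and that $f\ge0$ somewhere on $B_1$. The event $\{|T|<1\}$ has positive probability, and any one realization in it shows that $f<\infty$ everywhere. By Lemma 4, $f=q+c$, and the normalization forces $c=0$. Every hypo-limit point of $(f_k)$ is therefore $q$. ∎

*Proof of Theorem 1.* Let $d_{n,R}$ be the distance in Condition 1(ii), and put
$$
\beta_n=\sum_{R=1}^\infty2^{-R}d_{n,R}+\mathbb E^*\min(\epsilon_n,1).
$$
Then $\beta_n\to0$ in probability. By Lemma 3(c), $K_\infty$ is continuous, so $K_n(\cdot,P)\to K_\infty$ uniformly.

Suppose that (b) fails for some $\epsilon$. For each $k$ we can then find a scheme with the given $V$ and $v$, a sample size, and a data set for which
$$
\Delta_n<1/k,\qquad\beta_n<1/k,\qquad\sup_x|K_n(x,P)-K_\infty(x)|<1/k,\qquad\rho(D_n)>\epsilon .
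$$
Given these data sets, the drifts are nonrandom, the noises converge weakly to $W$, and the laws of the near-maximizers converge to $\mu$. This contradicts Lemma 5(b), and (b) is proved.

If the scheme is consistent, (b) gives (D). Taking expectations shows that $T_n$ converges unconditionally to $\mu$, which gives (T).

Conversely, assume (D) and (T). Every subsequence has a further one along which $\beta_n+\rho(D_n)\to0$ almost surely. By Lemma 5(a),
$$
\{\mathbb P^*(T_n\in F)-\mu(F)\}_+\to0\quad\text{in probability}
$$
for every compact $F$. By (T), the expectation of $\mathbb P^*(|T_n|>R)$ is small for large $R$, uniformly in large $n$. So the same conclusion holds for every closed $F$.

Apply this to $\{t:t\le x\}$ and to the closure of its complement. Their common boundary is $\mu$-null, so $\mathbb P^*(T_n\le x)\to K_\infty(x)$ in probability for every $x$. Continuity of $K_\infty$ makes the convergence uniform in $x$, and hence $\Delta_n\to0$ in probability. ∎
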